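\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Which moment zeta functions have an Euler product?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all distributions on $[0,1]$ whose \emph{moment zeta function}
converges somewhere and has an Euler product. Up to a rescaling of the
variable, the only functions that occur are a single Euler factor, the
Riemann zeta function, and the Riemann zeta function without its factor at
$2$. More generally, we classify the distributions whose moments $m_k$ are
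closed under multiplication, assuming only that
$\liminf m_k/m_1^{\log^* k}=0$, where $\log^*$ is the iterated logarithm.
This assumption is sharp: there is a continuum of further Euler products
with $m_k=\Theta(m_1^{\log^* k})$.
\end{abstract}
\maketitle

\section*{Introduction}
This paper is prompted by an example in Rivin's study of the \emph{batch
learning algorithm} \cite{riv1}. To compute the learning time, Rivin
attaches to a distribution $\F$ with moments $m_k$ the \emph{moment zeta
function} $\zeta_\F(s)=\sum_{k\ge1}m_k^s$, and notes that the uniform
distribution leads to Riemann's function. Once the term $m_0=1$ is restored,
\[
Z_\F(s):=1+\zeta_\F(s)
\]
is exactly $\zeta(s)$ in that case. So at least one member of this very large
family of Dirichlet series has an Euler product. Which others do?

We assume throughout that $\F$ is a probability distribution on $[0,1]$ with
no atom at $1$, and not concentrated at $0$. Thus the $m_k$ decrease strictly
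to $0$. Let $\log^*x$ be the number of applications of $\log$ needed to bring
$x$ down to $1$ or below. Here is the answer.

\begin{itheorem}\label{A}
Suppose that $\zeta_\F$ converges somewhere, or merely that
\begin{equation}\label{hyp}
\liminf_{k\to\infty} \frac{m_k}{m_1^{\log^*k}}=0 .
\end{equation}
Then the set $\{m_1,m_2,\dots\}$ is closed under multiplication if and only if
one of the following holds for all $k\ge1$:
\begin{itemize}
\item[(i)] $m_k=p^{k+r}$, where $0<p<1$ and $r\ge0$ is an integer;
\item[(ii)] $m_k=(qk+r)^{-\alpha}$, where $\alpha>0$ and $q,r$ are positive
integers with $q\mid r(r-1)$.
\end{itemize}
All of these sequences occur. Moreover, $Z_\F(s)$ has an Euler product if and
only if it is one of
\[
(1-p^s)^{-1},\qquad \zeta(\alpha s),\qquad (1-2^{-\alpha s})\,\zeta(\alpha s).
\]
\end{itheorem}

The iterated logarithm in \eqref{hyp} is the exact threshold.

\begin{itheorem}\label{B}
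For every $p\in(0,1)$ there is a distribution $\F$ with $m_1=p$ and
$m_k=\Theta(p^{\log^*k})$ such that the formal series $Z_\F$ has an Euler
product.
\end{itheorem}

For a convergent series, two Euler factors already determine the shape of $\F$.

\begin{itheorem}\label{C}
Suppose that $\zeta_\F$ converges somewhere, or merely that
$\log(1/m_k)/\log\log k$ is unbounded as $k\to\infty$. Then the following are
equivalent:
\begin{itemize}
\item the series $(1-c^s)\zeta_\F(s)$ has nonnegative coefficients for two
multiplicatively independent values of $c\in(0,1)$;
\item $m_k=C(k+\theta)^{-\alpha}$ for all $k\ge1$, where $C,\alpha,\theta>0$ and
$\theta$ is rational.
\end{itemize}
\end{itheorem}

The rest of this Introduction explains the terms used above. Section
\ref{setting} attaches an integer-valued function to each Euler factor, and
Section \ref{previous} describes earlier work. In Sections \ref{general} and
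\ref{gapsec} we show that this function is either a polynomial, of some degree
$d$, or grows very fast, in which case we put $d=\infty$. Sections
\ref{done}--\ref{dinf} treat the three resulting cases, and Section
\ref{final} puts them together.

\subsection*{Moments and Batch Learning}
In Rivin's model a student hears a stream of words and discards each concept
that fails to fit one of them. A wrong concept fits a word with a probability,
its \emph{overlap}, which is drawn from $\F$. So $m_k$ is the chance that a
wrong concept survives $k$ words. For $n$ independent wrong concepts,
$Z_\F(n)$ is the expected number of words until the first is discarded.

\subsection*{Euler Products}
We say that $Z_\F$ has an \emph{Euler product} if
\[
Z_\F(s)=\prod_{c\in\Pi}(1-c^s)^{-1}
\]
as formal Dirichlet series, for some set $\Pi\subset(0,1)$. In other words,
$\{m_0,m_1,\dots\}$ is a multiplicative monoid with unique factorization. The
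numbers $1/m_k$ are then the generalized integers of a prime system in the
sense of Beurling \cite{beur}. No arithmetic assumption is made on $\Pi$.

\section{The setting}\label{setting}
Put $\M=\{m_k:k\ge1\}$, and call $\F$ \emph{closed} if $\M$ is closed under
multiplication. For $\Re z>0$ let
\[
m(z)=\int_{(0,1)}t^z\,\F(dt),\qquad
w(z)=-m'(z)=\int_{(0,1)}t^z\log(1/t)\,\F(dt).
\]
These functions are holomorphic, with $|m(z)|\le1$ and $|w(z)|\le w(\Re z)$. On
$(0,\infty)$ the functions
\[
\phi=-\log m,\qquad \sigma=-\log w
\]
are increasing, and they are concave by the Cauchy--Schwarz inequality. Call
$\F$ \emph{geometric} if its restriction to $(0,1)$ is a single atom. If $\F$ is
not geometric, then $\phi$ is strictly concave.

\begin{definition}
A number $c\in(0,1)$ is a \emph{multiplier} of $\F$ if $c\M\subset\M$. Its
\emph{index map} is the function $g=g_c$ on $(0,\infty)$ defined by
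$m(g(x))=c\,m(x)$.
\end{definition}

Thus $c$ is a multiplier exactly when $(1-c^s)\zeta_\F(s)$ has nonnegative
coefficients, and $\F$ is closed exactly when every $m_j$, $j\ge1$, is a
multiplier. An index map is real analytic and increasing, satisfies $g(x)>x$,
and sends positive integers to positive integers. We have
$g_c\circ g_{c'}=g_{cc'}$, so index maps commute, and
\begin{equation}\label{gprime}
g'(x)=\frac{c\,w(x)}{w(g(x))}=\frac{\phi'(x)}{\phi'(g(x))}.
\end{equation}

We also record a simple fact about $\log^*$.

\begin{lemma}\label{star}
Let $x_j\to\infty$ and $\gamma>0$. If $x_{j+1}\ge\exp(x_j^\gamma)$ for all large
$j$, then $\log^*x_j\ge j-O(1)$. If $x_{j+1}\le\exp(x_j^\gamma)$ for all large
$j$, then $\log^*x_j\le j+O(1)$.
\end{lemma}
\begin{proof}
In the first case we may take $\gamma\le1$. Then $y_j=x_j^{\gamma/2}\le x_j$
satisfies $y_{j+1}\ge e^{y_j}$ for large $j$. In the second we may take
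$\gamma\ge1$. Then $y_j=x_j^{2\gamma}\ge x_j$ satisfies $y_{j+1}\le e^{y_j}$ for
large $j$.
\end{proof}

\section{Previous results}\label{previous}
The results on $\zeta_\F$ in \cite{riv1} and its sequel \cite{riv2} are
asymptotic. If the density satisfies $f(1-x)\sim cx^\beta$, then $m_k$ is of
order $k^{-(1+\beta)}$, and this governs the learning time. The question of
Euler products does not seem to have been raised.

The closest classical statement is a consequence of Erd\H os's theorem on
monotone additive functions \cite{erd}. It also appears in Bras-Amor\'os's work
on tempered monoids \cite[Theorem 4.3]{bras}.

\begin{theorem}\label{erdos}
If a positive decreasing sequence satisfies $a_ia_j=a_{ij}$ for all
$i,j\ge1$, then $a_k=k^{-\alpha}$ for some $\alpha$.
\end{theorem}

Similarly, Hilberdink and Lapidus \cite[Theorem 4.1]{hl} show that the ordering
of a Beurling system determines it up to a power. In both results the
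multiplication table is given. In our problem it is unknown, and nearly all
the work goes into finding it.

Other rigidity theorems for Beurling systems start from an exact link with
the ordinary integers. Lagarias \cite{lag} treats systems contained in
$\mathbb N$ with bounded gaps. Hilberdink \cite{hil} treats systems whose
counting function $N(x)$ is linear plus periodic. Good asymptotics are not
enough: Pavlenkov and Zorin \cite{pz} recently disproved Beurling's conjecture
that $N(x)=x+o(\log x)$ characterizes the ordinary primes. Theorem \ref{A}
assumes no integrality, periodicity or asymptotic formula. Its rigidity comes
from the positivity of $\F$.

Our main tool, Theorem \ref{gap}, is a relative of P\'olya's theorem that a
slowly growing integer-valued entire function is a polynomial \cite{pol}. That
theorem has been extended to functions holomorphic in a half-plane \cite{lan}
and to functions definable in $\mathbb R_{\mathrm{an},\exp}$ \cite{jtw,bmrw}.
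An index map is not known in advance to be of either kind, and we shall have a
growth bound only along a sequence of points, which may be arbitrarily sparse.
From this theory we take the idea that a small finite difference of integers
must vanish. We also use Markov's inequality on a grid in the manner of Ehlich
and Zeller \cite{ez}. Finally, Lemma \ref{shake} perturbs generalized primes to
keep their products apart; compare Broucke, Kouroupis and Perfekt \cite{bkp}.

\section{General bounds on the index map}\label{general}
In Sections \ref{general}--\ref{dmid} we assume that $\F$ is not geometric and
has a multiplier $c$, with index map $g$. Constants may depend on $\F$ and $c$.

\begin{lemma}\label{double}
We have $g(k)\ge2k$ for all integers $k\ge1$, and $\phi(k)=O(\log k)$ for
$k\ge2$.
\end{lemma}
\begin{proof}
By \eqref{gprime} and strict concavity, $g'>1$. So the integer $g(k+1)-g(k)$ is
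at least $2$. Since $g(1)\ge2$, we get $g(k)\ge2k$. Hence $m_{2k}\ge c\,m_k$,
which gives the second claim.
\end{proof}

\begin{lemma}\label{sigma}
There is a constant $C_1\ge1$ such that, if $n\ge2$ is an integer and
$H\ge\log g(n+1)$, then $\sigma'(x)\le C_1H/x$ for $2\le x\le g(n)$.
\end{lemma}
\begin{proof}
Since $w=-m'$ is decreasing,
\begin{align*}
g(n+1)\,w(g(n))&\ge m(g(n))-m(g(n+1))\\
&=c\,(m_n-m_{n+1})\ge c\,w(n+1),\\
g(n+1)\,w(n+1)&\ge m(n+1)-m(g(n+1))=(1-c)\,m_{n+1}.
\end{align*}
Therefore $\sigma(g(n))\le 2H+\phi(n+1)+O(1)$. This is $O(H)$ by Lemma
\ref{double}, because $H\ge\log(n+1)\ge1$. By concavity,
$\sigma'(x)\le(\sigma(x)-\sigma(1))/(x-1)$, and the claim follows.
\end{proof}

Write $\Delta g(k)=g(k+1)-g(k)$. The next lemma says that if $g$ varies slowly
to the left of $n$, then it is a polynomial on the integers on \emph{both} sides
of $n$.

\begin{lemma}\label{local}
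Let $n\ge4$ and $D$ be integers, let $H\ge\log g(n+1)$, and suppose that
\[
H<D\le\frac L{400},\qquad L\le\frac n{2C_1H},\qquad
g(n)-g(n-L)\le\frac{g(n)}{2C_1H}.
\]
Then $\Delta^Dg(k)=0$ for every integer $k$ such that
\[
[k,k+D]\subset[n-L/128,\;n+L/128].
\]
\end{lemma}
\begin{proof}
Put $y=g(n)$ and $L'=g(n)-g(n-L)$. Then $n-L\ge n/2$ and $y-L'\ge y/2$. By Lemma
\ref{sigma}, $\sigma$ increases by at most $1$ on each of $[n-L,n]$ and
$[y-L',y]$. That is,
\begin{equation}\label{wbound}
w(n-L)\le e\,w(n),\qquad w(y-L')\le e\,w(y).
\end{equation}
On the unit disc define
\[
U(u)=\frac{m(n)-m(n+Lu)}{L\,w(n)},\qquad V(v)=\frac{m(y)-m(y+L'v)}{L'\,w(y)}.
\]
Both vanish at $0$ and have derivative $1$ there. By \eqref{wbound} and
$|w(z)|\le w(\Re z)$, we have $|U'|,|V'|\le e$. The equation
$m(y+L'v)=c\,m(n+Lu)$ reads
\begin{equation}\label{VU}
V(v)=\lambda U(u),\qquad \lambda=L\,g'(n)/L'.
\end{equation}
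By \eqref{gprime} and \eqref{wbound}, $g'\ge g'(n)/e$ on $[n-L,n]$, so
$\lambda\le e$.

The Schwarz lemma gives $|V'(v)-1|\le4|v|$, and hence $|V(v)-v|\le2|v|^2$. By
Rouch\'e's theorem, for $|\omega|<1/8$ the equation $V(v)=\omega$ has exactly
one root in $|v|<1/4$. This root depends holomorphically on $\omega$, and is real
when $\omega$ is real. For $|u|\le1/64$ we have $|\lambda U(u)|\le e^2/64<1/8$.
Solving \eqref{VU} therefore extends $g$ holomorphically to $|z-n|\le L/64$,
with $|g(z)-y|\le L'\le e^H$.

For real $\xi$ with $|\xi-n|\le L/128$, Cauchy's estimate now gives
\[
|g^{(D)}(\xi)|\le D!\,(128/L)^De^H\le(128/400)^De^H\le e^{H-D}<1 .
\]
The integer $\Delta^Dg(k)$ equals $g^{(D)}(\xi)$ for some $\xi\in[k,k+D]$, so it
is zero.
\end{proof}

\section{A gap in the growth of the index map}\label{gapsec}

\begin{theorem}\label{gap}
Either $g$ agrees with a polynomial at all large integers, or
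$g(k)>\exp(k^{1/10})$ for all large integers $k$.
\end{theorem}
\begin{proof}
Suppose the second alternative fails. Fix a sufficiently large integer $X$ with
$g(X)\le e^K$, where $K=X^{1/10}$. We first find one long stretch on which $g$ is
a polynomial, and then show that the stretch never ends.

\emph{Step 1.} Let $L=\lfloor X^{1/2}\rfloor$. The interval $[X/2,X-1]$ contains
at least $X^{1/2}/3$ non-overlapping intervals $[n-L,n]$ with integer endpoints,
and $0<\log g\le K$ on it. On one of them $\log g$ increases by at most
$3KX^{-1/2}$, so that
\[
g(n)-g(n-L)\le3KX^{-1/2}g(n).
\]
Lemma \ref{local} applies with $H=K$ and $D=\lfloor K\rfloor+1$. Hence $g$ agrees
with a polynomial $P$ of degree $d\le K$ on the integers of
$[n-L/128,n+L/128]$.

Let $a$ be the least of these integers. Then $a\ge X/2$ and $a+d\le X$, so
$|\Delta^iP(a)|\le2^ie^K$ for $i\le d$. For all integers $k\ge a$, Newton's
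interpolation formula gives
\begin{equation}\label{Pbound}
|P(k)|\le e^K\sum_{i=0}^d\binom{k-a}{i}2^i\le e^K(2k+1)^d\le\exp(3K\log k).
\end{equation}

\emph{Step 2.} Now let $n$ be any integer such that $\ell=n-a\ge X^{1/2}/100$ and
$g=P$ on the integers of $[a,n+1]$. Step 1 provides such an $n$. By induction it
suffices to prove that $g(n+2)=P(n+2)$.

We have $d\le K\le(2n)^{1/10}$. Considering $n\le2X$ and $n>2X$ separately, we
also have $\ell\ge n^{1/2}/200$. Let $P^*$ be the maximum of $|P|$ on $[a,n]$.
Markov's inequality says that $|P'|\le2d^2P^*/\ell$ there. Each point of $[a,n]$
is within $1/2$ of an integer at which $0<P\le g(n)$. So
$P^*\le g(n)+d^2P^*/\ell$, and hence $P^*\le2g(n)$.

This time take
\[
H=3K\log(n+1),\qquad D=\lfloor H\rfloor+1,\qquad L=400D.
\]
Then $H\ge\log g(n+1)$ by \eqref{Pbound}, and $d<D<L\le\ell$. Moreover,
\[
H\,\frac{g(n)-g(n-L)}{g(n)}\le\frac{4d^2LH}{\ell}=O\bigl(n^{-1/10}\log^2n\bigr)
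\]
and $LH/n=O(n^{-4/5}\log^2n)$, with absolute constants. Since $n\ge X/2$ and $X$
is large, Lemma \ref{local} applies and gives $\Delta^Dg(n+2-D)=0$. Also
$\Delta^DP=0$, and $g=P$ at $n+2-D,\dots,n+1$. Therefore $g(n+2)=P(n+2)$.
\end{proof}

Define the \emph{degree} $d$ of the multiplier $c$ to be the degree of the
polynomial in Theorem \ref{gap}, or $\infty$ if there is none. If $d=1$, then
$g(k)=Ak+B$ for large $k$, with $A$ and $B$ integers, and $A\ge2$ by Lemma
\ref{double}. The degree controls the size of the moments.

\begin{theorem}\label{three}
As $k\to\infty$:
\begin{itemize}
\item if $d=1$, then $\phi(k)\sim\dfrac{\log(1/c)}{\log A}\,\log k$;
\item if $1<d<\infty$, then $\phi(k)\sim\dfrac{\log(1/c)}{\log d}\,\log\log k$;
\item if $d=\infty$, then $\phi(k)\le\log(1/c)\,\log^*k+O(1)$.
\end{itemize}
In particular, all multipliers of $\F$ fall under the same one of these three
cases.
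\end{theorem}
\begin{proof}
Let $k_0=1$ and $k_{j+1}=g(k_j)$, so that $\phi(k_j)=\phi(1)+j\log(1/c)$. In the
first case $\log k_j\sim j\log A$. In the second, $\log\log k_j\sim j\log d$. In
the third, $\log^*k_j\ge j-O(1)$ by Theorem \ref{gap} and Lemma \ref{star}. The
estimates follow because $\phi$ is increasing, and they are mutually exclusive.
\end{proof}

\section{$d=1$}\label{done}

\begin{lemma}\label{affine}
Suppose that the multipliers of $\F$ have degree $1$. Then there are $\alpha>0$
and a rational $\theta>0$ such that, for every multiplier $c$, the number
$c^{-1/\alpha}$ is an integer and
\begin{equation}\label{aff}
g_c(x)+\theta=c^{-1/\alpha}(x+\theta)\qquad(x>0).
\end{equation}
\end{lemma}
\begin{proof}
Let $g_c(k)=Ak+B$ for large $k$. The function $m(Az+B)-c\,m(z)$ is bounded and
holomorphic in $\Re z>|B|$, and vanishes at all large integers. These zeros
violate the Blaschke condition, so the function is identically zero. Thus
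$g_c(x)=Ax+B$ for large real $x$, and by analyticity for all $x>0$. As $x\to0$
we have $m(g_c(x))\to c\,m(0+)<m(0+)$, so $B>0$.

Since index maps commute, their fixed points $-\theta=-B/(A-1)$ coincide. By
Theorem \ref{three}, $\alpha=\log(1/c)/\log A$ is also independent of $c$.
\end{proof}

\begin{theorem}\label{closedone}
If $\F$ is closed and its multipliers have degree $1$, then its moments are as
in Theorem \ref{A}(ii).
\end{theorem}
\begin{proof}
For $j\ge1$ put $A_j=m_j^{-1/\alpha}$, which is an integer. The numbers
$g_{m_j}(1)$ and $g_{m_1}(j)$ are equal, each being the index of $m_1m_j$. So
\eqref{aff} gives $A_j(1+\theta)=A_1(j+\theta)$. Hence $A_j=qj+r$ with $q,r>0$,
and $q=A_2-A_1$ and $r=A_1-q$ are integers. Finally $(q+r)^2$ is one of the
$A_j$, so $r^2\equiv r\pmod q$.
\end{proof}

\begin{theorem}\label{two}
If $\F$ has two multiplicatively independent multipliers of degree $1$, then
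$m(x)=C(x+\theta)^{-\alpha}$ for some constant $C$.
\end{theorem}
\begin{proof}
By \eqref{aff}, the continuous function $\phi(e^u-\theta)-\alpha u$ on
$u>\log\theta$ has period $\alpha^{-1}\log(1/c)$ for every multiplier $c$. It has
two incommensurable periods, so it is constant.
\end{proof}

\begin{example}
One multiplier is not enough. Let $\F$ have density $h(\log(1/t))$, where $h$ is
any bounded positive measurable function with $h(2y)=h(y)$, suitably normalized.
Then $m_k=\int_0^\infty e^{-(k+1)y}h(y)\,dy$, and so $m_{2k+1}=m_k/2$.
\end{example}

\section{$1<d<\infty$}\label{dmid}
Multipliers of every finite degree exist.

\begin{example}\label{logex}
For $\alpha,\theta>0$ we have
\begin{equation}\label{gamma}
(k+\theta)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^1
t^{k+\theta-1}\bigl(\log(1/t)\bigr)^{\alpha-1}dt .
\end{equation}
Taking $\theta=2$ and integrating over $\alpha$ shows that
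$m_k=\log2/\log(k+2)$ is the moment sequence of a distribution. For each integer
$d\ge2$ it has the multiplier $1/d$, with $g(k)=(k+2)^d-2$.
\end{example}

However, such multipliers are too scarce to include all the moments.

\begin{theorem}\label{closedmid}
A closed distribution has no multiplier of degree $d$ with $1<d<\infty$.
\end{theorem}
\begin{proof}
Suppose it has one. By Theorem \ref{three}, $\phi(k)\sim\kappa\log\log k$ for
some $\kappa>0$, and each multiplier $m_j$ has a finite degree $d_j$ with
$\phi(j)=\kappa\log d_j$. The integers $d_j$ then increase strictly, so
$d_j\ge j$. This gives $\phi(j)\ge\kappa\log j$, a contradiction.
\end{proof}

\section{$d=\infty$}\label{dinf}
We now prove Theorem \ref{B}. The distribution is built in stages, with a reserve
of mass kept at the point $1$. Each stage moves part of the reserve slightly to
the left, so that the next batch of products appears among the moments, and
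leaves the moments already chosen unchanged. Fix $p\in(0,1)$. Below, $N$ is always
an integer which is sufficiently large in terms of $p$.

\begin{lemma}\label{correct}
Given real $\varepsilon_0,\dots,\varepsilon_N$, there is a polynomial $Q$,
depending linearly on them, such that $\int_0^1t^kQ(t)\,dt=\varepsilon_k$ for
$0\le k\le N$ and $|Q|\le e^{4N}\max_k|\varepsilon_k|$ on $[0,1]$.
\end{lemma}
\begin{proof}
The shifted Legendre polynomials $P_n(t)=\sum_k\binom nk\binom{n+k}k(-t)^k$ are
orthogonal on $[0,1]$, with $\int_0^1P_n^2=1/(2n+1)$ and $|P_n|\le1$. The absolute
values of their coefficients sum to at most $8^n$. Let $\Lambda$ be the linear
functional with $\Lambda(t^k)=\varepsilon_k$, and take
$Q=\sum_{n=0}^N(2n+1)\Lambda(P_n)P_n$. The bound holds because
$(N+1)^28^N\le e^{4N}$.
\end{proof}

Let $\mu$ be a probability measure on $[0,1]$ with strictly decreasing moments
$m_k$; an atom at $1$ is allowed here. Call an index $k\ge1$ \emph{prime} if $m_k$
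is not of the form $m_im_j$ with $i,j\ge1$. This depends only on $m_1,\dots,m_k$,
and every $m_k$ is a product of moments with prime indices at most $k$. For an
integer vector $v$ write $|v|=\sum|v_k|$.

\begin{definition}
A \emph{stage of height $h$} is a pair $(N,\mu)$, with $2\le h\le\log N$, such
that:
\begin{itemize}
\item[(a)] $\mu=f(t)\,dt+\nu+b\,\delta_1$, where $1/N\le f\le1-1/N$ on $[0,1]$,
$\nu$ is a positive measure on $[0,e^{-1/N^2}]$, and $b>0$;
\item[(b)] $m_1=p$ and $m_{N-1}=p^h$;
\item[(c)] each product $m_im_j$ with $1\le i,j\le N$ is either one of
$m_1,\dots,m_{N-1}$ or at most $b-e^{-N^2}$;
\item[(d)] every nonzero integer vector $v$ supported on the prime indices up to
$N$ satisfies
\begin{equation}\label{dioph}
\Bigl|\sum_kv_k\log m_k\Bigr|\ge e^{-7N|v|}.
\end{equation}
\end{itemize}
\end{definition}

\begin{lemma}\label{shake}
Let $\mu$ satisfy \textup{(a)} with $2/N\le f\le1-2/N$. Let $I$ and $J$ be disjoint
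subsets of $\{1,\dots,N\}$, and suppose \eqref{dioph} holds for all nonzero $v$
supported on $I$. Then $f$ can be changed by at most $e^{-N}$ so that the moments
$m_k$ with $k\in\{0,\dots,N\}\setminus J$ are unchanged, \textup{(a)} holds, and
\eqref{dioph} holds for all nonzero $v$ supported on $I\cup J$.
\end{lemma}
\begin{proof}
Choose $\varepsilon_k$, for $k\in J$, independently and uniformly in
$[-e^{-5N},e^{-5N}]$, and let the other $\varepsilon_k$ be $0$. Add to $f$ the
polynomial of Lemma \ref{correct}. Only the last assertion needs proof.

Suppose $v_k\ne0$ for some $k\in J$, and condition on the other variables. If
\eqref{dioph} fails, then $\log m_k$ lies in a given interval of length at most
$2e^{-7N|v|}$. Since $m_k\le1$, the same is true of $m_k$. This has probability at
most $e^{5N-7N|v|}\le e^{-2N|v|}$. There are at most $(2N)^l$ vectors with
$|v|=l$, and $\sum_{l\ge1}(2Ne^{-2N})^l<1$. So some choice works.
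\end{proof}

\begin{lemma}\label{first}
For every large $N$ there is a stage $(N,\mu)$ of height $2$.
\end{lemma}
\begin{proof}
Take $f$ to be the constant $f_0=(p-p^2)/(1/2-1/N)$, let $b=p^2-f_0/N$, and let
$\nu=(1-f_0-b)\delta_0$. As $N\to\infty$ we have $f_0\to2p(1-p)\in(0,1/2]$, and the
mass of $\nu$ tends to $(1-p)^2$. For $k\ge1$ the moments are $b+f_0/(k+1)$, so (b)
holds.

Apply Lemma \ref{shake} with $I=\{1\}$ and $J=\{2,\dots,N\}\setminus\{N-1\}$. The
index $N-1$ is not prime, so (d) holds. Every product other than $m_1^2=m_{N-1}$ is
at most $m_1m_2=p^2-pf_0/6+O(e^{-N})$, which gives (c).
\end{proof}

\begin{lemma}\label{next}
Every stage $(N,\mu)$ of height $h$ is followed by a stage $(N',\mu')$ of height
$h+1$ with the same moments $m_0,\dots,m_N$ and with $e^N\le N'\le\exp(N^6)$.
\end{lemma}
\begin{proof}
Put $\tau=e^{-N^2}$. By (b) and (c), $p^{h+1}=m_1m_{N-1}\le b-\tau$. Each $m_i$
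exceeds $b$, so it is a product of at most $h$ moments with prime indices. By (d),
two distinct products $m_im_j$ with $1\le i,j\le N$ therefore differ by at least
\[
p^{2h+2}e^{-28Nh}\ge\tau .
\]
List the distinct such products below $b$ in decreasing order:
\[
c_1>\dots>c_R=p^{h+1}>c_{R+1}>\cdots .
\]
Here $1\le R\le N^2$ and $c_{R+1}\ge m_1m_N$. Put $b_0=b$ and
$b_i=(c_i+c_{i+1})/2$ for $1\le i\le R$. Then
\begin{equation}\label{sep}
b_i+\tau/2\le c_i\le b_{i-1}-\tau/2\qquad(1\le i\le R).
\end{equation}

Let $W=\lceil\exp(N^3)\rceil$, $n_i=W^i$ and $N'=n_R+1$. This $N'$ obeys the stated
bounds, and $h+1\le\log N'$. We shall make $c_i$ the $n_i$-th moment. For $u$ in
the cube $[W^{-1/2},W^{1/2}]^R$ put $t_i=\exp(-u_i/n_i)$ and
\[
\mu_u=(f+Q_u)\,dt+\nu+\sum_{i=1}^R(b_{i-1}-b_i)\,\delta_{t_i}+b_R\,\delta_1,
\]
where $Q_u$ is given by Lemma \ref{correct} with
\[
\varepsilon_k=\sum_{i=1}^R(b_{i-1}-b_i)(1-t_i^k)\in[0,NW^{-1/2}].
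\]
Then $\mu_u$ and $\mu$ have the same moments of orders $0,\dots,N$, and
$|Q_u|\le Ne^{4N}W^{-1/2}\le e^{-N}$. Hence $2/N'\le f+Q_u\le1-2/N'$. Also
$t_i\le\exp(-1/N'^2)$, so $\mu_u$ satisfies (a) with $N'$ in place of $N$.

Consider the $n_i$-th moment of $\mu_u$. The density and $\nu$ contribute at most
$1/W+e^{-W/N^2}$. For $j<i$ we have $t_j^{n_i}\le\exp(-W^{1/2})$, and for $j>i$ we
have $t_j^{n_i}\ge1-W^{-1/2}$. So this moment is
\[
b_i+(b_{i-1}-b_i)\,e^{-u_i}+O(W^{-1/2}),
\]
with an absolute constant. Since $W^{-1/2}=o(\tau)$, \eqref{sep} shows that it
exceeds $c_i$ on the face $u_i=W^{-1/2}$ and is less than $c_i$ on the face
$u_i=W^{1/2}$. The Poincar\'e--Miranda theorem states that $R$ continuous functions
on an $R$-dimensional cube have a common zero if, for each $i$, the $i$-th has
opposite signs on the $i$-th pair of opposite faces. So we can fix $u$ such that the
$n_i$-th moment of $\mu_u$ is $c_i$ for every $i\le R$.

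Apply Lemma \ref{shake} to $(N',\mu_u)$, taking for $I$ the prime indices up to $N$,
and
\[
J=\{N+1,\dots,N'\}\setminus\{n_1,\dots,n_R\}.
\]
Call the result $\mu'$. It satisfies (a), and (b) with height $h+1$. It satisfies
(d) because no $n_i$ is prime.

It remains to check (c). A product with both indices at most $N$ is one of
$m_1,\dots,m_{N-1}$, or one of the new moments $c_1,\dots,c_R$, or at most
$c_{R+1}$. A product with an index above $N$ is less than $m_1m_N\le c_{R+1}$.
Finally $c_{R+1}\le b_R-\tau/2\le b_R-e^{-N'^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
Lemmas \ref{first} and \ref{next} give stages $(N_h,\mu_h)$ for all $h\ge2$. Each
moment is eventually constant in $h$, so the $\mu_h$ converge weakly to a
distribution $\F$ with these limiting moments. We have $m_1=p$ and
$m_{N_h-1}=p^h$. In particular $\F$ has no atom at $1$.

Fix $i,j\ge1$. For large $h$ the atom of $\mu_h$ at $1$ has mass
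$b<p^h<m_im_j$, so $m_im_j\in\M$ by (c). Thus $\F$ is closed. By (d) the moments
with prime indices are multiplicatively independent, so $Z_\F$ has an Euler product.

By Lemma \ref{star}, $\log^*N_h=h+O(1)$. For $N_h-1\le k<N_{h+1}-1$ we have
$p^{h+1}<m_k\le p^h$. Hence $m_k=\Theta(p^{\log^*k})$.
\end{proof}

\section{The three cases together}\label{final}
If $\zeta_\F(s)$ converges for some $s>0$, then $k\,m_k^s\le\zeta_\F(s)$. So
convergence does imply the weaker hypotheses of Theorems \ref{A} and \ref{C}. Note
also that a geometric distribution has moments $m_k=bp^k$ with $0<b\le1$, and its
multipliers are exactly $p,p^2,\dots$.

\begin{proof}[Proof of Theorem \ref{A}]
Let $\F$ be closed. If it is geometric, the multiplier $m_1=bp$ is a power of $p$,
and we get (i). Otherwise consider the degree $d$ of $m_1$. Theorem \ref{three} and
\eqref{hyp} exclude $d=\infty$, and Theorem \ref{closedmid} excludes $1<d<\infty$.
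So $d=1$, and Theorem \ref{closedone} gives (ii).

Conversely, both families are clearly closed under multiplication. Sequence (i)
comes from the mass $p^r$ at $p$. By \eqref{gamma}, sequence (ii) comes from the
density
\begin{equation}\label{dens}
\frac{t^{r/q-1}\bigl(\log(1/t)\bigr)^{\alpha-1}}{q^\alpha\,\Gamma(\alpha)},
\end{equation}
of total mass $r^{-\alpha}$. In both cases any remaining mass is placed at $0$.

Now suppose that factorization is unique. Comparing exponents, we see that if
$x^{n+1}=y^n$ in the monoid, then $y/x$ is in the monoid. In case (i), take $x=m_1$
and $y=m_2$. Then $p$ is a moment, so $r=0$.

In case (ii) the monoid is isomorphic to $S=\{1\}\cup\{qk+r:k\ge1\}$. If $r>1$,
then $S$ contains $r^2$ and $r^3$ but not $r$. So $r=1$. If $q\ge3$, put $u=q-1$ and
$v=2q-1$. Then $S$ contains $u^2$, $v^2$ and $uv$. The first two are coprime and
their product is a square in $S$, so $u^2$ must be a square in $S$. But $u\notin S$.
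Hence $q\le2$. The three surviving cases give the three functions in the statement,
and each of them has an Euler product.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
Suppose $\F$ has two multiplicatively independent multipliers. Then it is not
geometric. By Theorem \ref{three} and the hypothesis, the multipliers have degree
$1$. Now apply Lemma \ref{affine} and Theorem \ref{two}. Conversely, if
$m_k=C(k+\theta)^{-\alpha}$ and $\theta$ has denominator $q$, then $(q+1)^{-\alpha}$
and $(2q+1)^{-\alpha}$ are multiplicatively independent multipliers.
\end{proof}

Theorem \ref{B} and Example \ref{logex} show that the decay hypotheses of Theorems
\ref{A} and \ref{C} are both sharp. In contrast with Theorem \ref{erdos},
monotonicity cannot replace the assumption that the $m_k$ are moments, and neither
can log-convexity. Indeed, the set
\[
\bigcup_{j\ge0}\bigl(2^{-j}\mathbb Z\cap[4^j,4^{j+1})\bigr)
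=\{1,\,2,\,3,\,4,\,\tfrac92,\,5,\dots\}
\]
is closed under multiplication. Its reciprocals form a decreasing, log-convex,
square-summable sequence which is not on the list in Theorem \ref{A}.

Returning to batch learning, fix $\beta>-1$. Among all overlap densities with
$f(1-x)\asymp x^\beta$ as $x\to0$, exactly two give an Euler product. They are
\eqref{dens} with $\alpha=\beta+1$, $r=1$ and $q=1$ or $2$. For $\beta=0$ they are
Rivin's uniform example and the law of the square of a uniform variable.

\end{document}
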